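# Capacities of Quantum Memories with Stuck-At Defects Known to the Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a quantum memory in which each cell, independently of the others, either works or is stuck at a computational basis state. The encoder knows the defects in advance, and the decoder does not. We determine the entanglement-assisted capacity for every cell dimension $d$, every distribution of the stuck values, and every level of depolarizing noise in the working cells. An auxiliary system of dimension $d$ is optimal. For noiseless working qubits, equiprobable stuck values and defect probability $p$, this capacity is $2-p-h_2(p/2)$ bits.

For the same qubit memory, we determine the unassisted quantum capacity in two ranges. It equals $1-h_2(p/2)$ for $p\le 1/200$. For $p\ge p^*\approx0.289$, it is attained by a different code, which stores unprotected qubits together with a classical description of their addresses. For the remaining values of $p$, our bounds differ by less than $0.01$ qubit.

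**Index Terms**—Quantum information, defective memory, Gel'fand–Pinsker channel, quantum capacity, state information, entanglement assistance.

## I. Introduction

Coding with channel side information (CSI) at the encoder goes back to Shannon [1], who treated the causal case. The non-causal theory began with a storage problem. Kuznetsov and Tsybakov [2] showed that a binary memory with a fraction $p$ of stuck cells can hold $1-p$ bits per cell when only the writer knows the defects. The reader's ignorance costs nothing. Gel'fand and Pinsker [3] then found the capacity of a general classical channel with non-causal CSI,

$$\max_{p_{U,X|S}}\,[I(U;Y)-I(U;S)], \tag{1}$$

and Heegard and El Gamal [4] treated memories with both defects and noise.

The quantum theory began with the same problem. Dupuis [5] asked how many qubits can be stored when the defective cells output $|0\rangle$ and the working cells depolarize. He proved that the entanglement-assisted capacity has the form (1), with a quantum system in place of $U$. Pereg [6] treated causal CSI and gave a binning approach to the non-causal case. One-shot and universal versions appear in [7], [8], and unassisted classical communication is studied in [9], [10].

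These results do not give the capacity of the memory. As Dupuis points out, his formula cannot be evaluated without a bound on the dimension of the auxiliary system. That system can matter even for a classical channel, as Yao and Jafar [11] showed in the causal setting. For storing qubits without entanglement, [5] provides a lower bound. No general evaluation method exists there, since quantum capacity is uncomputable already without CSI [12]. To our knowledge, neither capacity was known for a memory with stuck-at defects.

We obtain two main results.

- **With entanglement assistance**, we determine the capacity for $d$-level cells with depolarizing noise and arbitrary probabilities of being stuck at each basis state. This answers Dupuis' question in the assisted setting.
- **Without assistance**, we consider noiseless working qubits and equiprobable stuck values, the direct counterpart of the model in [2]. We determine the quantum capacity for $p\le1/200$ and for $p\ge p^*\approx 0.289$, and bound it within $0.01$ qubit in between. For $0<p<1$, knowledge of the defects is worth more to the writer than to the reader exactly when $p>p^*$.

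The converse proofs express entropy as an integral of log-determinants and then count eigenvalues, as in the Birman–Schwinger principle. This splits a problem involving many non-commuting operators into problems involving two. A pair of operators can be handled classically, an idea due to Frenkel [13] and developed by Hirche and Tomamichel [14].

One special case of our entropy inequality, the noiseless qubit with a single stuck value, concerns $2\times2$ block matrices with one zero block. The same pattern arises in the additivity problem for amplitude damping, recently solved in [15]. We claim no priority for that special case or for the log-determinant representation.

## II. Definitions and Related Work

### A. Notation, States, and Information Measures

All systems are finite-dimensional. For a positive semidefinite operator $K$ of any trace, let $H(K)=-\mathrm{Tr}\,K\log K$. The same notation applies to arrays of nonnegative numbers. Let $D(K\|W)=\mathrm{Tr}\,K(\log K-\log W)$. For $a,b\in[0,1]$, the binary entropy is $h(a)$ and the binary divergence is $\mathsf d(a\|b)$.

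Capacities are stated in bits or qubits, and $h_2$ denotes the binary entropy in bits. In Section III and in the converse proofs, logarithms are natural.

For Hermitian $K$, we write $K_+$ for the positive part and $n_c(K)$ for the number of eigenvalues greater than $c$.

### B. Quantum Memory with Defects

A cell has dimension $d\geq2$. Its parameter $S$ takes values in $\{\ast,0,\dots,d-1\}$, with $q(y)=p_y$ and $q(\ast)=1-p$, where $p=\sum_yp_y$. The channel from the input $A$ to the output $B$ is

$$\mathcal N^{(\ast)}(\rho)=\eta\rho+\nu\,\mathrm{Tr}(\rho)\,\mathbb 1,\qquad \mathcal N^{(y)}(\rho)=\mathrm{Tr}(\rho)\,|y\rangle\langle y|, \tag{2}$$

where $0\le\eta\le1$ and $\nu=(1-\eta)/d$. The parameters of different cells are independent. The case $d=2$, $\eta=1$, $p_0=p_1=p/2$ is called the *symmetric qubit memory*.

### C. Coding

Alice knows the whole sequence $s^n$ before she writes. Bob does not know it. Errors are averaged over $s^n$.

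**Definition 1.** An entanglement-assisted code consists of a shared state on $T_AT_B$, encoding channels $\mathcal E^{m,s^n}_{T_A\to A^n}$, and a decoding measurement on $B^nT_B$. The capacity $C_E$ is the supremum of the rates at which the message $m$ can be recovered with vanishing error probability.

By teleportation and superdense coding, the entanglement-assisted quantum capacity is $C_E/2$.

**Definition 2.** An unassisted quantum code consists of encoding channels $\mathcal E^{s^n}_{M\to A^n}$ and a decoding channel $\mathcal D_{B^n\to M}$. Its rate is $\frac1n\log_2\dim M$. The capacity $Q$ is the supremum of the rates at which a maximally entangled state between $M$ and a reference system can be preserved with fidelity tending to one.

### D. Related Work

For a classical parameter, Dupuis' theorem reads as follows.

**Theorem 1** (see [5]; also [6]).

$$C_E=\sup\,[I(R;B)-I(R;S)], \tag{3}$$

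where the supremum is over systems $R$ of any finite dimension and states $\sum_sq(s)|s\rangle\langle s|\otimes\omega^s_{RA}$, and $B$ is the output of $\mathcal N^{(s)}$.

**Remark 1.** With causal CSI, the assisted capacity is obtained by coding for a virtual channel $\sum_sq(s)\,\mathcal N^{(s)}\circ\mathcal F^{(s)}$ [6]. A stuck cell ignores its input, so this channel is the averaged channel preceded by $\mathcal F^{(\ast)}$. Causal CSI thus brings no gain in the assisted setting, and we consider non-causal CSI only.

## III. Information Theoretic Tools

Since $\mathrm{Tr}K_+=\max_{0\preceq\Pi\preceq\mathbb 1}\mathrm{Tr}\,\Pi K$, we have

$$\mathrm{Tr}(K+L)_+\le\mathrm{Tr}K_++\mathrm{Tr}L_+ . \tag{4}$$

Let $K$ be Hermitian, $T\succeq0$, and $c,z>0$. By Sylvester's law of inertia, $n_c\big((z+T)^{-1/2}K(z+T)^{-1/2}\big)=n_z(K/c-T)$. Therefore,

$$\int_0^\infty n_c\big((z+T)^{-1/2}K(z+T)^{-1/2}\big)\,dz=\mathrm{Tr}(K/c-T)_+ . \tag{5}$$

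For $K,T\succeq0$, let $\mathsf m(K,T)=\mathrm{Tr}K-\mathrm{Tr}(K-T)_+$. This quantity lies between $0$ and $\min(\mathrm{Tr}K,\mathrm{Tr}\,T)$. For scalars it equals the minimum.

Call a continuously differentiable function $\phi$ on $[0,\infty)$ *admissible* if $0<\phi'(c)\le1/(1+c)$ and $\phi(c)=c+O(c^2)$ as $c\to0$. Define

$$G_\phi(K,T)=-\int_0^\infty\phi'(c)\,\mathsf m(K/c,T)\,dc . \tag{6}$$

When $\phi(c)=\ln(1+c)$, we write $G$ for $G_\phi$.

**Lemma 2.** Let $\phi$ be admissible, $K=MM^\dagger$, $T\succeq0$, and $C(z)=M^\dagger(z+T)^{-1}M$. Then

$$\int_0^\infty\Big[\mathrm{Tr}\,\phi(C(z))-\mathrm{Tr}(K)\ln(1+1/z)\Big]dz=H(K)+k_\phi\mathrm{Tr}K+G_\phi(K,T), \tag{7}$$

where $k_\phi=\int_0^\infty[\phi(1/z)-\ln(1+1/z)]\,dz$. In particular,

$$H(K)=\int_0^\infty\big[\ln\det(\mathbb 1+K/z)-\mathrm{Tr}(K)\ln(1+1/z)\big]dz, \tag{8}$$

$$G(K,T)=H(K+T)-H(K)-H(T). \tag{9}$$

*Proof.* For $a>0$,

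$$\int_0^L[\phi(a/z)-a\phi(1/z)]\,dz=a\int_L^{L/a}\phi(1/z)\,dz\longrightarrow-a\ln a\quad\text{as }L\to\infty .$$

This proves (7) for $T=0$, and hence (8).

In general, $C(z)\preceq M^\dagger M/z$, and $C(z)$ has the same nonzero eigenvalues as the operator in (5). Writing $\mathrm{Tr}\,\phi(C)=\int\phi'(c)\,n_c(C)\,dc$ and applying Tonelli's theorem gives

$$\int_0^\infty[\mathrm{Tr}\,\phi(K/z)-\mathrm{Tr}\,\phi(C(z))]\,dz=-G_\phi(K,T),$$

which proves (7). Finally, (9) follows from (7), (8), and $\det(\mathbb 1+(K+T)/z)=\det(\mathbb 1+T/z)\det(\mathbb 1+C(z))$. ∎

By (4) and (6), $G$ is jointly subadditive. By (9), it is symmetric. The next lemma is a form of the integral representations in [13], [14].

**Lemma 3.** Let $0\preceq K\preceq W$. There is a measure $\lambda$ on $[0,1]$, with mass $\mathrm{Tr}\,W$ and first moment $\mathrm{Tr}K$, such that for all real $r,r'$,

$$\mathrm{Tr}(rK+r'W)_+=\int(ra+r')_+\,d\lambda(a). \tag{10}$$

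Moreover, for $0<\varepsilon\le1$,

$$G(\varepsilon K,W-\varepsilon K)=-\int h(\varepsilon a)\,d\lambda(a),\qquad D(K\|W)=\int a\ln a\,d\lambda(a). \tag{11}$$

*Proof.* The function $u\mapsto\mathrm{Tr}(K-uW)_+$ is convex. It equals $\mathrm{Tr}K-u\,\mathrm{Tr}\,W$ for $u\le0$ and vanishes for $u\ge1$. Let $\lambda$ be its second derivative. Then (10) follows by scaling and from $\mathrm{Tr}(-L)_+=\mathrm{Tr}L_+-\mathrm{Tr}L$.

Substituting (10) into (6) gives the first identity in (11). It also gives $G(rK,W-K)=\int G(ra,1-a)\,d\lambda(a)$. Differentiating this at $r=1$, using (9), gives the second identity. ∎

## IV. Main Results

### A. Entanglement-Assisted Capacity

Let $\alpha_x\ge0$ and $t_{xy}\geq0$ satisfy $\sum_x\alpha_x=1-p$ and $\sum_xt_{xy}=p_y$. Consider the strategy with $\dim R=d$ given by

$$|\psi\rangle_{RA}=\sum_x\sqrt{\alpha_x}\,|x\rangle|x\rangle,\qquad\tau_y=\sum_xt_{xy}|x\rangle\langle x| . \tag{12}$$

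Here $|\psi\rangle$ is the unnormalized state of $RA$ when the cell works, and $\tau_y$ is the unnormalized state of $R$ when the cell is stuck at $y$. Let

$$\beta_y=\eta\alpha_y+\nu(1-p)+p_y,\qquad \Omega_{xy}=\eta\sqrt{\alpha_x\alpha_y}+\delta_{xy}(\nu\alpha_y+t_{yy}).$$

**Theorem 4.** For every memory of the form (2), the supremum in (3) is attained by a strategy of the form (12). That is,

$$C_E=\max_{\alpha,\,t}\Big[H(\beta)+H(\alpha)+H(t)-H(q)-H(\Omega)-H\big((\nu\alpha_x+t_{xy})_{x\ne y}\big)\Big]. \tag{13}$$

**Corollary 5.** If $\eta=1$ and $p_y=p/d$ for all $y$, then

$$C_E=(2-p)\log_2d-H\Big(1-p+\frac pd,\ \frac pd,\dots,\frac pd\Big), \tag{14}$$

where the probability vector has $d$ entries. For the symmetric qubit memory, $C_E=2-p-h_2(p/2)$.

Both statements are proved in Appendix A.

### B. Unassisted Quantum Capacity

For $0<p<1$, let $\theta(p)$ be the solution $\theta\in(0,1-p)$ of

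$$1-p-\theta+(1-\theta)\,h_2\Big(\frac p{1-\theta}\Big)=h_2(p). \tag{15}$$

It exists and is unique, since the left side decreases strictly from $1-p+h_2(p)$ to $0$. Let $p^*\approx0.289$ be the positive solution of $h_2(p)=3p$.

**Theorem 6.** Consider the symmetric qubit memory with $0<p<1$.

(a) If $p\ge p^*$, then $Q=\theta(p)$.

(b) If $p\le1/200$, then $Q=1-h_2(p/2)$.

(c) For every $p$,

$$\max\{\theta(p),\,1-h_2(p/2)\}\ \le\ Q\ \le\ 1-\frac{p+h_2(p)}2 . \tag{16}$$

For $p\le p^*$, these two bounds differ by less than $0.01$.

The proof is given in Appendix B.

If Bob knows the defects instead of Alice, the memory is an erasure channel, with quantum capacity $Q_D=\max(1-2p,0)$ [16].

**Corollary 7.** For the symmetric qubit memory, $Q<Q_D$ if $0<p<p^*$, and $Q>Q_D$ if $p^*<p<1$. The two are equal at $p=p^*$.

*Proof.* With $e_0=p/(1-\theta(p))$, equation (15) reads

$$\frac{1-e_0+h_2(e_0)}{e_0}=\frac{h_2(p)}p . \tag{17}$$

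Each side is strictly decreasing in its variable, and the left side equals $3$ at $e_0=1/2$. Hence $e_0-1/2$ has the sign of $p-p^*$. For $p\ge p^*$, the claim follows from $Q=1-p/e_0>0$. For $p<p^*$, we have $h_2(p)>3p$, so the upper bound in (16) is less than $1-2p$. ∎

### C. Discussion

In contrast with the classical memory, the reader's ignorance has a cost. If both parties know the defects, the symmetric qubit memory holds $1-p$ qubits per cell. By Corollary 5, even unlimited entanglement does not restore this rate. As $p\to0$, the unassisted loss $1-Q$ is asymptotic to $\frac p2\log_2\frac1p$, whereas the classical loss is $p$.

The two ranges in Theorem 6 correspond to different codes. When defects are rare, Alice makes a stuck cell look like a working cell that has been measured. The capacity is then that of a dephasing channel [17]. When defects are frequent, she stores unprotected qubits in some of the working cells and uses the other cells to point to them. At $p=1/2$, the second code gives $0.226$ qubit, while the first gives $0.189$.

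We do not determine $Q$ exactly for $1/200<p<p^*$, and the constant $1/200$ has not been optimized. The unassisted capacity with noisy working cells or unequal stuck probabilities is not treated here.

## Appendix A: Proof of Theorem 4 and Corollary 5

### A. Achievability Proof

A stuck cell ignores its input. A strategy in (3) is therefore specified by an operator $\psi\succeq0$ on $RA$ with trace $1-p$, and operators $\tau_y\succeq0$ on $R$ with traces $p_y$. Identify the spaces of $A$ and $B$, and let

$$P_y=\langle y|\psi|y\rangle,\qquad P=\sum_yP_y,\qquad T_y=\nu P+\tau_y .$$

The state of $RB$ is $\omega=\eta\psi+\sum_yT_y\otimes|y\rangle\langle y|$, and

$$I(R;B)-I(R;S)=H(B)-H(q)-J,\qquad J=H(\omega)-H(P)-\sum_yH(\tau_y). \tag{18}$$

For the strategy (12), $H(B)=H(\beta)$, and $J$ equals

$$J_0(\alpha,t)=H(\Omega)+H\big((\nu\alpha_x+t_{xy})_{x\ne y}\big)-H(\alpha)-H(t).$$

By Theorem 1, the rate (13) is achievable.

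### B. Converse Proof

Fix an arbitrary strategy and let $\alpha_y=\mathrm{Tr}P_y$. The diagonal of the state of $B$ is $\beta$, so $H(B)\le H(\beta)$. It remains to prove that

$$J\ge\min_tJ_0(\alpha,t), \tag{19}$$

where the minimum is subject to $\sum_xt_{xy}=p_y$. Both sides are continuous in $(\psi,\tau,\eta)$. We may thus assume that $0<\eta<1$, $P\succ0$, and that all $\alpha_y$ and $p_y$ are positive.

*1) The reference strategy.* Let $t$ attain the minimum in (19). Since $\nu\alpha_x>0$, the first two terms of $J_0$ are smooth up to the boundary, while $-H(t)$ has slope $-\infty$ there. Hence all $t_{xy}$ are positive, and there are Lagrange multipliers $\mu_y$ with

$$\partial J_0/\partial t_{xy}=-\mu_y\quad\text{for all }x,y. \tag{20}$$

Taking $x\ne y$ gives $\mu_y=\ln(1+\nu\alpha_x/t_{xy})>0$.

*2) Separation of the output symbols.* Let $\xi_y(z)=\eta\alpha_y/(z+\nu\alpha_y+t_{yy})$. As $z$ decreases from $\infty$ to $0$, the sum $\sigma=\sum_y\xi_y(z)$ increases from $0$ to some $\sigma_0$. Define $c_y(\sigma)=\xi_y(z)$ in this range, and $c_y(\sigma)=\xi_y(0)\,\sigma/\sigma_0$ for $\sigma\ge\sigma_0$.

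Each $c_y$ is an increasing bijection of $[0,\infty)$, the ratio $c_y(\sigma)/\sigma$ is bounded away from zero, and $\sum_yc_y(\sigma)=\sigma$. Set

$$\phi_y(c)=\int_0^\infty\frac{\min(c,c_y(\sigma))}{(1+\sigma)^2}\,d\sigma .$$

Then $\phi_y'(c)=1/(1+c_y^{-1}(c))$. Thus $\phi_y$ is admissible, concave and unbounded.

For any operators $C_y\succeq0$, inequality (4) gives

$$\mathrm{Tr}\min\Big(\sum_yC_y,\ \sigma\Big)=\sum_y\mathrm{Tr}\,C_y-\mathrm{Tr}\Big(\sum_y(C_y-c_y(\sigma))\Big)_+\ge\sum_y\mathrm{Tr}\min(C_y,c_y(\sigma)).$$

Integrating against $(1+\sigma)^{-2}d\sigma$, we obtain

$$\ln\det\Big(\mathbb 1+\sum_yC_y\Big)\ge\sum_y\mathrm{Tr}\,\phi_y(C_y). \tag{21}$$

Equality holds for the scalars $C_y=\xi_y(z)$, because the differences $\xi_y(z)-c_y(\sigma)$ all have the same sign.

Write $\eta\psi=MM^\dagger$ with $M=\sum_yM_y\otimes|y\rangle$, so that $M_yM_y^\dagger=\eta P_y$. With $C_y(z)=M_y^\dagger(z+T_y)^{-1}M_y$,

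$$\det(\mathbb 1+\omega/z)=\det\Big(\mathbb 1+\sum_yC_y(z)\Big)\prod_y\det(\mathbb 1+T_y/z).$$

By (21) and Lemma 2,

$$H(\omega)\ge\sum_y\big[H(T_y)+H(\eta P_y)+k_{\phi_y}\eta\alpha_y+G_{\phi_y}(\eta P_y,T_y)\big].$$

Now use $H(T_y)-H(\tau_y)=G(\nu P,\tau_y)+H(\nu P)$, the relation $\eta+d\nu=1$, and $H(P)-\sum_yH(P_y)=\sum_yD(P_y\|P)$. This yields

$$J\ge k+\sum_y\Lambda_y(P_y,P,\tau_y), \tag{22}$$

where $k$ depends only on $\alpha$, $\eta$ and the functions $\phi_y$, and

$$\Lambda_y(P_y,P,\tau)=G(\nu P,\tau)+G_{\phi_y}(\eta P_y,\nu P+\tau)-\eta D(P_y\|P).$$

For the reference strategy, $C_y(z)=\xi_y(z)$, so (22) is an equality.

*3) The scalar problem.* The function $\Lambda_y$ is homogeneous of degree one and additive over direct sums. For scalars $a\in[0,1]$ and $r>0$, (6) gives

$$\frac{\partial}{\partial r}\Lambda_y(a,1,r)=-\ln\Big(1+\frac\nu r\Big)-\phi_y\Big(\frac{\eta a}{\nu+r}\Big). \tag{23}$$

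This derivative increases strictly from $-\infty$ to $0$. Therefore,

$$f_y(a)=\min_{r>0}\,[\Lambda_y(a,1,r)+\mu_yr]$$

is attained at the unique $r$ where (23) equals $-\mu_y$.

By (7), $\Lambda_y(a,1,r)$ equals an affine function of $a$ plus

$$\int_0^\infty\Big[\phi_y\Big(\frac{\eta a}{z+\nu+r}\Big)-\eta a\ln(1+1/z)\Big]dz .$$

It is thus concave in $a$, and so is $f_y$.

The derivation of (22) did not use the traces of the $\tau_y$. Applied to (12) with any positive array $t'$, it gives

$$J_0(\alpha,t')\ge k+\sum_{x,y}\alpha_x\,\Lambda_y(\delta_{xy},1,t'_{xy}/\alpha_x),$$

with equality at $t'=t$. The gradients of the two sides therefore agree at $t$. By (20), $r=t_{xy}/\alpha_x$ is the minimizer that defines $f_y(\delta_{xy})$. Hence,

$$J_0(\alpha,t)=k+\sum_y\big[\alpha_yf_y(1)+(1-p-\alpha_y)f_y(0)-\mu_yp_y\big]. \tag{24}$$

*4) Elimination of $\tau_y$.* Fix $y$, and write $\mu=\mu_y$ and $\tau=\tau_y$. For $u>0$, let

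$$K_u=\frac{\nu P}{e^u-1},\qquad L_u=\frac{\eta P_y}{\phi_y^{-1}(u)} .$$

A change of variables in (6) gives

$$\Lambda_y(P_y,P,\tau)=-\int_0^\infty\big[\mathsf m(K_u,\tau)+\mathsf m(L_u,\nu P+\tau)\big]du-\eta D(P_y\|P).$$

For $u>\mu$, the integrand is at most $\mathrm{Tr}(K_u+L_u)$. For $u<\mu$, we pair $K_u$ with $L_{\mu-u}$. Applying (4) to $\tau-K_u$ and $L_{\mu-u}-\nu P-\tau$ gives

$$\mathsf m(K_u,\tau)+\mathsf m(L_{\mu-u},\nu P+\tau)\le\mathrm{Tr}\,\tau+\mathsf m(L_{\mu-u},\nu P+K_u).$$

Consequently,

$$\Lambda_y(P_y,P,\tau)+\mu\,\mathrm{Tr}\,\tau\ \ge\ -\int_0^\mu\mathsf m(L_{\mu-u},\nu P+K_u)\,du-\int_\mu^\infty\mathrm{Tr}(K_u+L_u)\,du-\eta D(P_y\|P). \tag{25}$$

Consider the scalar case $(P_y,P,\tau)=(a,1,r)$, where $r$ is the minimizer that defines $f_y(a)$. Let $u_0=\ln(1+\nu/r)$, so that $\phi_y(\eta a/(\nu+r))=\mu-u_0$. For $u<\mu$, both $r-K_u$ and $L_{\mu-u}-\nu-r$ have the sign of $u-u_0$. For $u>\mu$, we have $K_u\le r$ and $L_u\le\nu+r$. So (25) is an equality in this case, and its right side equals $f_y(a)$.

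In general, the right side of (25) involves only the two operators $P_y$ and $P$. By Lemma 3, it equals $\int f_y\,d\lambda_y$, where $\lambda_y$ has mass $1-p$ and first moment $\alpha_y$. Since $f_y$ is concave,

$$\Lambda_y(P_y,P,\tau_y)+\mu_yp_y\ge\alpha_yf_y(1)+(1-p-\alpha_y)f_y(0).$$

Together with (22) and (24), this proves (19). ∎

### C. Proof of Corollary 5

Given any strategy, shift the basis of the cell and the labels $y$ cyclically by a uniformly random amount, and record the shift in $R$. This leaves $J$ unchanged and makes $\alpha$ uniform.

For $\eta=1$, equation (9) shows that $J_0(\alpha,t)$ equals $G\big(\sqrt\alpha\sqrt\alpha^{\,T},\mathrm{diag}(t_{yy})\big)$ plus a function of $\alpha$. By (6), it is nonincreasing in each $t_{yy}$. The minimum in (19) is therefore attained at $t_{xy}=\delta_{xy}\,p/d$, where the spectrum of $\Omega$ is the vector in (14).

The converse now follows from (18), (19) and $H(B)\le\log d$. The same choice of $\alpha$ and $t$ attains the bound. ∎

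## Appendix B: Proof of Theorem 6

### A. Achievability Proof

*1) The rate $1-h_2(p/2)$.* For every smaller rate, there are binary linear codes $\mathcal C$ whose syndrome decoders have error probability $\epsilon_n\to0$ on the binary symmetric channel with crossover probability $p/2$ [18, Section 6.2]. Let $Z$ be the Pauli phase flip. The map $|c\rangle\mapsto Z^c|+\rangle^{\otimes n}$, $c\in\mathcal C$, defines a quantum code that corrects the same patterns of phase errors. Bob uses its decoder.

Let $T$ be the set of stuck cells. Call $T$ *bad* if it contains the support of a nonzero codeword. If $T$ is not bad, Alice applies the isometry

$$|c\rangle\mapsto Z^c\,|s_T\rangle|+\rangle^{\otimes(n-|T|)},$$

whose output passes through the memory unchanged. On average over the uniform stuck values $s_T$, this equals the original encoding followed by complete dephasing of the cells in $T$. Equivalently, it is followed by a uniformly random phase error $e$ supported in $T$.

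On average over $T$, the entries of $e$ are independent Bernoulli$(p/2)$ variables. If $T$ contains the support of a codeword $c\ne0$, then $e$ and $e+c$ are equally likely given $T$, and at most one of them is corrected. Thus $\Pr(T\text{ is bad})\le2\epsilon_n$, and the fidelity is at least $1-3\epsilon_n$.

*2) The rate $\theta(p)$.* Fix $0<\theta'<\theta(p)$ and $k=\lfloor n\theta'\rfloor$. Let $2\delta>0$ be the difference between the two sides of (15) at $\theta'$.

*Code construction.* Draw $L=\lceil2^{n-k-n\delta}\rceil$ independent words, uniformly among the words of $\{0,1,\ast\}^n$ with exactly $k$ stars. A word *covers* the $2^k$ binary strings that agree with it outside its stars. A word $u^n$ *fits* $s^n$ if $u_i=s_i$ at every stuck cell.

*Encoding and decoding.* Alice selects the first word that fits $s^n$. She places her $k$ qubits at its stars and writes its other symbols as basis states. Bob applies an isometry that maps each covered string $|x^n\rangle$ to $|\ell\rangle|m\rangle$. Here $\ell$ is the index of the first word that covers $x^n$, and $m$ lists the entries of $x^n$ at the stars of that word. Uncovered strings are sent to distinct failure labels in the first register. Bob then discards the first register.

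*Error analysis.* If there are $j$ defects, a random word fits with probability $\pi_j=2^{-j}\binom{n-k}j/\binom nj$. For $j=pn+o(n)$, we have $L\pi_j=2^{n\delta+o(n)}$. Hence a fitting word exists with probability tending to one.

Condition on such an $s^n$, on the selected index, and on the selected word. Each earlier word is then conditioned only on not fitting, an event of probability at least $1/2$. It therefore covers any given string with probability at most $2^{k-n+1}$.

Let $\zeta$ be the fraction of the strings covered by the selected word that are also covered by an earlier word. Then $\mathbb E\zeta\le L\,2^{k-n+1}\to0$. The fidelity is at least $(1-\zeta)^2$, so some deterministic sequence of codebooks has average fidelity tending to one. ∎

### B. Converse Proof

Throughout, let $w=1-p$.

*1) Reduction to one cell.* A *cell state* is a state of $(V,S,R,B)$ in which $V$ and $S$ are classical, $S\sim q$, and $B$ is in the state $|y\rangle$ whenever $S=y$. Let $X$ be the outcome of measuring $B$ in the computational basis.

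**Lemma 8.** Let $\kappa\in[0,1]$, and suppose that every cell state satisfies

$$H(RX)-H(RB)+\kappa H(S|RX)-\kappa H(X|SV)\le\ell . \tag{26}$$

Then $Q\ln2\le\ell+\kappa\,[w\ln2-h(p)]$.

*Proof.* Apply a code to half of a maximally entangled state with reference system $R$. By data processing and continuity of entropy [19], the rate of a reliable code, in nats, is at most $\frac1n[H(B^n)-H(RB^n)]+o(1)$.

Define

$$R_i=(R,B^{i-1},S_{i+1}^n,X_{i+1}^n),\qquad V_i=(S^{i-1},S_{i+1}^n,X_{i+1}^n).$$

Classical variables can be copied, so $(V_i,S_i,R_i,B_i)$ is a cell state. By (26) and data processing,

$$\begin{aligned}H(R_iB_i)-H(R_iS_iX_i)&\ge-\ell-(1-\kappa)H(S_i|R_iX_i)-\kappa H(X_i|S_iV_i)\\&\ge-\ell-(1-\kappa)H(S_i|X^nS_{i+1}^n)-\kappa H(X_i|S^nX_{i+1}^n).\end{aligned}$$

Summed over $i$, the left side telescopes to $H(RB^n)-H(RS^nX^n)$. Since $H(RS^nX^n)\ge H(S^nX^n)$, we obtain

$$H(RB^n)\ge(1-\kappa)H(X^n)+\kappa H(S^n)-n\ell .$$

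The claim follows from $H(B^n)\le H(X^n)\le n\ln2$ and $H(S^n)=n[h(p)+p\ln2]$. ∎

*2) Properties of cell states.* Fix a cell state. The state of $RB$ is $\omega=\psi+\tau$, where $\psi$ is the part with $S=\ast$ and $\tau$ is the part with $S\neq\ast$. Let $\Delta$ denote dephasing of $B$, and let $N=\psi-\Delta\psi=\omega-\Delta\omega$. By (9),

$$H(S|RB)=-G(\psi,\tau),\qquad H(S|RX)=-G(\Delta\psi,\tau). \tag{27}$$

Let $\Gamma(\rho)=H(\Delta\rho)-H(\rho)$, the relative entropy of coherence [20] with respect to $B$. Thus $H(RX)-H(RB)=\Gamma(\omega)$.

For $\rho\succeq0$, the eigenvalues of $(z+\Delta\rho)^{-1/2}(\rho-\Delta\rho)(z+\Delta\rho)^{-1/2}$ come in pairs $\pm s_j(z)$, with $0\le s_j<1$. By (8) and (5),

$$\Gamma(\rho)=-\int_0^\infty\sum_j\ln(1-s_j(z)^2)\,dz=\int_0^1\frac{E_\rho(y)}{1-y^2}\,dy, \tag{28}$$

where

$$E_\rho(y)=2\,\mathrm{Tr}(\rho-\Delta\rho-y\Delta\rho)_+=\|\rho-\Delta\rho-y\Delta\rho\|_1-y\,\mathrm{Tr}\rho .$$

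Suppose that $\rho$ is a pure state with outcome probabilities $(1\pm b)/2$. A $2\times2$ calculation shows that the trace norm above equals $\sqrt{1-(1-y^2)b^2}$, which is concave in $b$. In this case, $\Gamma(\rho)=h(\frac{1+b}2)$.

Let $a_v=\Pr(S=\ast,V=v)$, and let $(1\pm b_v)/2$ be the distribution of $X$ given this event. Define

$$\chi(y)=\sum_va_v\,\frac{1-\sqrt{1-(1-y^2)b_v^2}}{1-y^2}=\sum_v\frac{a_vb_v^2}{1+\sqrt{1-(1-y^2)b_v^2}} .$$

This function is nonincreasing on $[0,1]$. Split $\psi$ according to $v$, and split each part into pure states. The triangle inequality and concavity give

$$\|N-y\Delta\psi\|_1\le w-(1-y^2)\chi(y),\qquad0\le y\le1. \tag{29}$$

Equation (28) for pure states gives

$$\bar\chi:=\int_0^1\chi(y)\,dy=w\ln2-H(X|SV). \tag{30}$$

Together, (28)–(30) imply $\Gamma(\psi)\le H(X|SV)$.

*3) Proof of part (a).* Fix $e_0\in[1/2,1)$, and set

$$\varepsilon=\frac1{2e_0},\qquad\gamma=\frac{\ln2}{-\ln(1-e_0)},\qquad\kappa=\frac\gamma{1+\gamma}.$$

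We first show that

$$\ln2-h(\varepsilon e)\le\gamma\,\mathsf d(e\|e_0)\quad\text{for all }e\in[0,1]. \tag{31}$$

For $e_0=1/2$, this is an identity. Otherwise $\gamma<1$. Let $g(e)$ be the right side minus the left side. Then $g(0)=g(e_0)=g'(e_0)=0$, and $g''(e)$ has the sign of the increasing function $\gamma-\varepsilon+\varepsilon(1-\gamma)e$. By Rolle's theorem, $g''$ vanishes at some $e_1\in(0,e_0)$. Hence $g\ge0$ on $[e_1,1]$ by convexity, and then on $[0,e_1]$ by concavity.

Let $\psi'=\omega-\varepsilon\tau$. Since $Z\tau Z=\tau$, we have $\omega=\psi'+\varepsilon\tau$ and $Z\omega Z=\varepsilon\tau+Z\psi'Z$. By (9) and joint subadditivity,

$$2\Gamma(\omega)-2\ln2=G(\omega,Z\omega Z)\le G(\psi',\varepsilon\tau)+G(\varepsilon\tau,Z\psi'Z)=2G(\varepsilon\tau,\psi').$$

Apply Lemma 3 to the pair $(\tau,\omega)$. With (27) and (31), this gives

$$\Gamma(\omega)\le\int[\ln2-h(\varepsilon e)]\,d\lambda(e)\le\gamma\int\mathsf d(e\|e_0)\,d\lambda(e)=\gamma\big[\mathsf d(p\|e_0)+h(p)-H(S|RB)\big].$$

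By (27), $H(S|RX)=H(S|RB)+\Gamma(\psi)-\Gamma(\omega)$. Since $\Gamma(\psi)\le H(X|SV)$ and $(1-\kappa)\gamma=\kappa$, the left side of (26) is at most

$$(1-\kappa)\Gamma(\omega)+\kappa H(S|RB)\le\kappa\,[\mathsf d(p\|e_0)+h(p)].$$

Lemma 8 now yields, for every $e_0\in[1/2,1)$,

$$Q\le\frac{(1-p)\log_2\frac2{1-e_0}+p\log_2\frac1{e_0}-h_2(p)}{\log_2\frac2{1-e_0}} . \tag{32}$$

Suppose that $p\ge p^*$, and write $\theta=\theta(p)$. By (17), we may take $e_0=p/(1-\theta)\ge1/2$. Then $p=(1-\theta)e_0$ and $1-p=\theta+(1-\theta)(1-e_0)$. The numerator in (32) becomes

$$\theta\log_2\frac2{1-e_0}+(1-\theta)\,[1-e_0+h_2(e_0)]-h_2(p).$$

The last two terms cancel by (15). Hence $Q\le\theta(p)$.

*4) Proof of part (c).* The upper bound in (16) is (32) with $e_0=1/2$. It remains to estimate the gap.

The upper bound exceeds $1-h_2(p/2)$ by $h_2(p/2)-\frac12(p+h_2(p))$. This function has derivative $\frac12\log_2\frac{2-p}{2-2p}>0$, and its value at $p=1/6$ is below $0.006$.

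For $1/6\le p\le p^*$, we have $3\le h_2(p)/p<3.91$. The left side of (17) exceeds $3.92$ at $0.4$, so $e_0=p/(1-\theta(p))$ lies in $[0.4,0.5]$ and $h_2(e_0)>0.97$. By (15), the upper bound exceeds $\theta(p)$ by

$$\frac{p+h_2(p)}2\cdot\frac{1-h_2(e_0)}{1+h_2(e_0)}<2p^*\cdot\frac{0.03}{1.97}<0.009 .$$

*5) Proof of part (b).* Assume that $p\le1/200$, and set $\kappa=3/5$. Let $\lambda$ now be the measure of Lemma 3 for the pair $(\Delta\psi,\Delta\omega)$. It is a probability measure with mean $w$, and $H(S|RX)=\int h\,d\lambda$ by (27). Denote its variance by $\mathsf v$. We split the integral (28) for $\Gamma(\omega)$ at $y=0.7$.

*The range $y\geq0.7$.* Write

$$(z+\Delta\omega)^{-1/2}\,\psi\,(z+\Delta\omega)^{-1/2}=\begin{pmatrix}U_0&K\\K^\dagger&U_1\end{pmatrix}\succeq0 .$$

The numbers $s_j(z)$ in (28) are the singular values of $K$. By positivity, $K=U_0^{1/2}K'U_1^{1/2}$ for a contraction $K'$. Let $u_{xj}<1$ be the eigenvalues of $U_x$, with all lists in decreasing order. Horn's inequality [21, Section 3.3] gives $\prod_{j\le k}s_j\le\prod_{j\le k}\sqrt{u_{0j}u_{1j}}$ for every $k$.

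Let $\Phi(s)=\int_0^s\mathbb 1\{y>0.7\}\frac{2y}{1-y^2}\,dy$. The function $t\mapsto\Phi(e^t)$ is nondecreasing and convex, so weak majorization gives

$$\sum_j\Phi(s_j)\le\sum_j\Phi(\sqrt{u_{0j}u_{1j}})\le\frac12\sum_{x,j}\Phi(u_{xj}).$$

Integrating over $z$ and using (5) and (10), we obtain

$$\int_{0.7}^1\frac{E_\omega(y)}{1-y^2}\,dy\le\int\!\!\int_{0.7}^1\frac{(a-y)_+}{1-y^2}\,dy\,d\lambda(a). \tag{33}$$

*The range $y\le0.7$.* Set $\varepsilon=0.09$, $\sigma=(1-\varepsilon)w>0.905$, and $Y=\Delta\omega-\Delta\psi/w$. Then

$$N-y\Delta\omega=(1-\varepsilon)\Big[N-\frac y\sigma\Delta\psi\Big]+[\varepsilon N-yY]. \tag{34}$$

The first bracket is bounded by (29). For the second, choose a Hermitian unitary $O$ with $\|\varepsilon N-yY\|_1=\mathrm{Tr}\,O(\varepsilon N-yY)$. Let $O_0=\Delta O$ and $O_1=O-O_0$. The diagonal blocks of $O^2=\mathbb 1$ give $O_0^2+O_1^2=\mathbb 1$. Therefore,

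$$\mathrm{Tr}\,ON=\mathrm{Tr}\,O_1\psi\le\mathrm{Tr}\,|O_1|\psi=\mathrm{Tr}\,(\mathbb 1-O_0^2)^{1/2}\Delta\psi,\qquad \mathrm{Tr}\,OY=\mathrm{Tr}\,O_0Y .$$

Let $\psi_j$, $\omega_j$ and $r_j=\omega_j-\psi_j/w$ be the diagonal entries of $\Delta\psi$, $\Delta\omega$ and $Y$ in an eigenbasis of $O_0$. Indices with $\omega_j=0$ contribute nothing and are omitted. Apply the Cauchy–Schwarz inequality to each index, and then $\sqrt x\le(x+c^2)/(2c)$ with $c=\varepsilon w\omega_j$. This gives

$$\|\varepsilon N-yY\|_1\le\sum_j\sqrt{\varepsilon^2\psi_j^2+y^2r_j^2}\le\varepsilon w+\frac{y^2+\varepsilon^2}{2\varepsilon w}\sum_j\frac{r_j^2}{\omega_j}.$$

We also have $\sum_j(\psi_j-u\omega_j)_+\le\mathrm{Tr}(\Delta\psi-u\Delta\omega)_+$. Integrating over $u\in[0,1]$ gives $\sum_j\psi_j^2/\omega_j\le\int a^2\,d\lambda$, that is, $\sum_jr_j^2/\omega_j\le\mathsf v/w^2$. Hence (34) yields

$$E_\omega(y)\le w-y-(1-\varepsilon)\Big(1-\frac{y^2}{\sigma^2}\Big)\chi\Big(\frac y\sigma\Big)+\frac{y^2+\varepsilon^2}{2\varepsilon w^3}\,\mathsf v .$$

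Let

$$I_0=\int_0^{0.7}\frac{dy}{1-y^2}=0.8673\ldots,\qquad I_2=\int_0^{0.7}\frac{y^2\,dy}{1-y^2}=I_0-0.7 .$$

On $[0,\sigma]$, both $\chi(y/\sigma)$ and $\mathbb 1\{y\le0.7\}\frac{1-y^2/\sigma^2}{1-y^2}$ are nonincreasing, and the former has mean $\bar\chi$. Chebyshev's integral inequality gives

$$\int_0^{0.7}\frac{E_\omega(y)-(w-y)}{1-y^2}\,dy\le-(1-\varepsilon)\Big(I_0-\frac{I_2}{\sigma^2}\Big)\bar\chi+\frac{I_2+\varepsilon^2I_0}{2\varepsilon w^3}\,\mathsf v\le-\kappa\bar\chi+\mathsf v . \tag{35}$$

The last step holds because, for $w\ge0.995$, the first coefficient exceeds $0.603$ and the second is below $0.99$.

*Combining the two ranges.* Define

$$F(a)=\int_{0.7}^1\frac{(a-y)_+}{1-y^2}\,dy+(a-w)^2+\kappa h(a).$$

By (28), (33) and (35),

$$\Gamma(\omega)+\kappa H(S|RX)\le\int_0^{0.7}\frac{w-y}{1-y^2}\,dy-\kappa\bar\chi+\int F\,d\lambda . \tag{36}$$

We claim that $F$ lies below its tangent at $w$. We have

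$$-F''(1-s)=\frac{0.6}{s(1-s)}-\frac{\mathbb 1\{s<0.3\}}{s(2-s)}-2\ \ge\ \mu(s):=\begin{cases}\dfrac1{10s}-1.65,&s<0.3,\\[4pt]0.4,&s>0.3.\end{cases}$$

It therefore suffices to show that $\int_p^e(e-s)\mu(s)\,ds\ge0$ for all $e\in[0,1]$. Since $\mu>0$ on $(0,0.005]$, this is clear for $e\le0.005$. For larger $e$, the integral is at least $g(e)=\int_{0.005}^e(e-s)\mu(s)\,ds$. Direct integration gives

$$g(0.3)=0.03\ln60-0.0295-0.825\cdot0.295^2>0.02,$$

$$g'(0.3)=0.1\ln60-1.65\cdot0.295>-0.08 .$$

On $[0.005,0.3]$, the function $g$ starts with $g=g'=0$, is first convex and then concave, and ends at a positive value. It is thus nonnegative there. For $x\ge0$, we have $g(0.3+x)\ge0.02-0.08x+0.2x^2>0$. This proves the claim.

Since $\lambda$ has mean $w$, it follows that $\int F\,d\lambda\le F(w)$. Substitute this into (36), and use (30) and $\int_0^w\frac{w-y}{1-y^2}\,dy=\ln2-h(p/2)$. We obtain (26) with

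$$\ell=\ln2-h(p/2)-\kappa\,[w\ln2-h(p)].$$

By Lemma 8, $Q\le1-h_2(p/2)$. ∎
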